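\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}{\noindent\textbf{Proof: }}{\hfill$\square$\medskip}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{\bf Robust Estimation from Censored Data with Stochastic Covariates:
The Exact Price of an Unknown Censoring Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Likelihood inference for right censored life-times can ignore the censoring law,
however that law depends on the covariates. We determine what it costs robust
inference to do the same. If a fraction $\eps$ of the records is corrupted and the
censoring law is known, the best member of a model can be found with total
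variation bias of order $\eps$. We prove that for an unknown censoring law the
optimal worst case bias is $\eps\log(1/\eps)+O(\eps)$, with leading constant one.
We also find the exact leading term when every subject is fully followed with
probability at least $c$; it changes form at $c=\sqrt\eps$. The bound is attained
in finite samples, with the usual stochastic error, by an estimator that uses no
smoothing and no knowledge of $\eps$. The lower bound holds within the
Gompertz--Makeham family. For exponential, Weibull and other accelerated failure
time regressions the logarithm can be removed. There a single estimator has bias
$O(\eps)$ under every covariate law and every censoring law, and is fully
efficient under pure data.
\end{abstract}

\textbf{Keywords:} Censored Data; Covariate-Dependent Censoring; Robust Methods;
Minimax Bias; Minimum Distance Estimation; Accelerated Failure Time Model.

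\section{Introduction}\label{SEC:intro}

Life-time studies seldom observe every response in full, and they often contain
some erroneous records. Let $Y$ be a life-time, $X$ a vector of stochastic
covariates and $C$ a censoring time. A clean sample consists of $n$ independent
copies of
$$
O=(X,Z,\delta),\qquad Z=\min(Y,C),\qquad \delta=I(Y\le C),
$$
and the target is the conditional law $F$ of $Y$ given $X$. When $Y$ and $C$ are
independent given $X$, the likelihood factorizes. Maximum likelihood then needs
neither the censoring law nor the covariate law, and gains nothing from knowing
them. We ask whether the same is true of robust estimation.

Robustness under censoring has mostly been studied through influence functions
and breakdown points; see Reid (1981), Hjort (1992), Wang (1999), Basu et
al.~(2006) and Locatelli et al.~(2011). Ghosh and Basu (2014) treated general
parametric models with stochastic covariates by combining the density power
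divergence with the Kaplan--Meier weights of Stute (1993). Their theory requires
that the chance of being censored does not depend on the covariates given $Y$,
and that follow-up covers the whole support of $Y$. They suggest that, when
censoring does depend on the covariates, robust results call for a
semi-parametric model such as Cox's. Kernel estimates of the weights allow such
dependence, but need smoothness and positivity conditions and suffer from the
dimension of $X$ (Ausset et al., 2022).

For complete data there is a benchmark that is valid in every model. Given a
finite family $\cF$ of candidates and a sample in which a fraction $\eps$ is
corrupted, the minimum distance method has total variation error of order
$\eps+\sqrt{\log|\cF|/n}$, and this is optimal (Yatracos, 1985; Donoho and Liu,
1988; Devroye and Lugosi, 2001; Chen et al., 2016). Infinite models are handled
by approximation. The method compares observed frequencies with their
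probabilities under each candidate. Under censoring these probabilities involve
the conditional censoring law, which cannot be estimated uniformly well without
further assumptions (Robins and Ritov, 1997). Hellinger-type tests use only
likelihood ratios, and so carry over to censored and missing data (Baraud and
Birg\'e, 2009, 2018; Sart, 2021; Ch\'erief-Abdellatif and N\"af, 2026). Their
guarantee under contamination, however, is of order $\sqrt\eps$. Ma et al.~(2024)
obtained minimax rates for contaminated incomplete data around mechanisms that are
missing completely at random. We know of no earlier result that locates the
truth between $\eps$ and $\sqrt\eps$ under an arbitrary censoring law.

The present paper finds the answer, including its leading constant. Suppose that
each subject would be followed to the end of the study with probability at least
$c$, where $c=0$ is allowed. Put
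\begin{equation}\label{EQ:rho}
\rho(\eps,c)=
\begin{cases}
\eps\log(1/\eps), & c\le\sqrt\eps,\\[4pt]
4\eps\log(1/c)\left\{1-\dfrac{\log(1/c)}{\log(1/\eps)}\right\}, & c\ge\sqrt\eps .
\end{cases}
\end{equation}
Our results are as follows.
\begin{itemize}
\item[(a)] In every finite model, and under every covariate law and
covariate-dependent censoring law, one estimator has error at most
$\rho(\eps,c)+O(\eps+\sqrt{\log|\cF|/n})$ when $\eps n$ records are replaced
(Theorem \ref{THM:upper}). No estimator with values in the model can improve on
$\rho(\eps,c)$ by more than $8\eps$ in general (Theorem \ref{THM:lower}).
\item[(b)] Under gross-error contamination the exact leading term is
$\rho(\eps,c)/2$. This is so even if the outliers enter before censoring, as they
do in Ghosh and Basu (2014). In that setting the bias is $O(\eps)$ when censoring
is independent of the covariates (Proposition \ref{PROP:nolog}). Covariate
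dependence therefore does not rule out robust parametric inference, but it costs
a logarithmic factor in the worst case.
\item[(c)] The exponential and accelerated failure time regressions of their
paper do not pay this price. An explicit estimator has bias $O(\eps)$ in these
models, with a constant that is free of the dimension, the covariate law and the
censoring law. It can also be made fully efficient
(Theorem \ref{THM:power} and Proposition \ref{PROP:AFT}).
\end{itemize}

The main step is the construction of an estimating function. For a given
censoring law we keep only the life-time component of the optimal test between
two candidates, which is unbiased under every censoring law. We show that its
size is at most $\Lambda\Gamma/(\Lambda+\Gamma)+2$, where $\Lambda$ and $\Gamma$
are the cumulative hazards of $Y$ and $C$. This is the source of (\ref{EQ:rho}).
A minimax argument then removes the dependence on the censoring law.

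Section \ref{SEC:prelim} fixes the set-up. The estimators are constructed in
Section \ref{SEC:est}, and their properties and applications are given in
Section \ref{SEC:prop}. Section \ref{SEC:lower} contains the lower bound.
Section \ref{SEC:alpha} discusses tuning and Section \ref{SEC:concl} concludes.

\section{Preliminary Concepts and Results}\label{SEC:prelim}

\subsection{The Loss and the Contamination Models}

The covariate has an arbitrary law $G_X$ on a Borel space, and $G_C(\cdot|x)$ is
the conditional law of $C$. Both are unknown. Every conditional life-time law $F$
has a jointly measurable density $f(t|x)$ on $(0,\infty)$. We write $S=1-F$,
$\lambda=f/S$ and $\Lambda=-\log S$, and we often drop $x$. The corresponding
functions for a second law $F'$ are $f'$, $S'$ and $\lambda'$. We assume:
\begin{itemize}
\item[(B1)] $Y$ and $C$ are independent given $X$.
\item[(B2)] $C$ takes values in $(0,\tau]$ and $G_C(\{\tau\}|x)\ge c$ for all $x$,
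where $\tau\in(0,\infty]$ and $c\in[0,1]$ are given.
\end{itemize}
For $\tau=\infty$ and $c=0$, Assumption (B2) imposes nothing.

Let $P_F$ be the law of $O$ under $F$ and the true pair $(G_X,G_C)$. The loss is
the total variation distance $D(F,F')=\sup_A|P_F(A)-P_{F'}(A)|$. A direct
computation gives
\begin{equation}\label{EQ:D}
D(F,F')=E\,v_C(X),\qquad
v_s(x)=\frac12\int_0^s|f-f'|\,dt+\frac12|S(s)-S'(s)| .
\end{equation}
Here $v_s$ is the total variation distance between the two conditional laws of
$\min(Y,s)$, so it is continuous and non-decreasing in $s$. Thus $D$ is linear in
the censoring law. It lies between $\frac12E\int_0^C|f-f'|\,dt$ and
$E\int_0^C|f-f'|\,dt$, so it measures the $L_1$ error of the density over the
period of follow-up. We also write $h^2(F,F')=\int(\sqrt{dP_F}-\sqrt{dP_{F'}})^2$
and recall that $D\le h$.

Let $F^*$ be the true law. We consider three kinds of contamination.
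\begin{itemize}
\item[(R)] An adversary inspects a clean sample and replaces at most $\eps n$
records.
\item[(H)] The records are i.i.d.\ from $(1-\eps)P_{F^*}+\eps Q$, with $Q$
arbitrary.
\item[(L)] With probability at most $\eps$ the pair $(X,Y)$ is drawn from an
arbitrary law. Every subject is then censored according to $G_C(\cdot|X)$.
\end{itemize}
Model (L) is a special case of (H). We denote by $P_n\psi$ the average of $\psi$
over the records actually received, and by $K,K_1$ absolute constants.

For $0<a<1$ put
$$
B(a,c)=\sup\left\{\frac{uv}{u+v}:\ u>0,\ v\ge0,\ u+v\le\log\frac1a,\
v\le\log\frac1c\right\}.
$$
With $L=\log(1/a)$ and $q=\min\{1/2,\log(1/c)/L\}$, we have $B(a,c)=q(1-q)L$.
Hence $B$ is a non-decreasing, $\frac14$-Lipschitz function of $L$, it is at most
$L/4$, and $\rho(\eps,c)=4\eps B(\eps,c)$.

\subsection{Martingale Estimating Functions}

Let $w(x,t)$ satisfy $|w|\le1$, with $\int_0^\infty|w|\,d\Lambda$ bounded in $x$.
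Define
\begin{equation}\label{EQ:psi}
\psi_w(O)=\delta\,w(X,Z)-\int_0^Zw(X,t)\,d\Lambda(t|X).
\end{equation}
This is an integral with respect to the counting process martingale under $F$
(Fleming and Harrington, 1991; Hjort, 1992). Under (B1), for all covariate and
censoring laws,
\begin{equation}\label{EQ:mart}
P_F\psi_w=0,\qquad P_F\psi_w^2=P_F(\delta w^2)\le1,\qquad
P_{F'}\psi_w=E\int_0^Cw\,(f'-S'\lambda)\,dt .
\end{equation}
We will use the following deviation bound.

\begin{lemma}\label{LEM:dev}
Let $|\psi|\le b$, $P_{F_0}\psi^2\le\sigma^2$ and $h(F^*,F_0)\le h_0$. Let the
$O_i$ be i.i.d.\ from $P_{F^*}$, and let the $I_i$ be i.i.d.\ Bernoulli$(\mu)$
variables independent of them. For $z>0$ put $y=h_0+\sqrt{z/n}$. Then, with
probability at least $1-2e^{-z}$,
$$
\Big|\frac1n\sum_{i=1}^nI_i\psi(O_i)-\mu P_{F_0}\psi\Big|\le2\sigma y+by^2 .
$$
\end{lemma}
\begin{proof}
Write $\sqrt{dP_{F^*}}=\sqrt{dP_{F_0}}+r$, where $\int r^2\le h_0^2$. Squaring and
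using the Cauchy--Schwarz inequality gives
$|P_{F^*}\psi-P_{F_0}\psi|\le2\sigma h_0+bh_0^2$ and
$P_{F^*}\psi^2\le2\sigma^2+2b^2h_0^2$. By Bernstein's inequality, with the stated
probability the average is within $2(\sigma+bh_0)\sqrt{z/n}+bz/n$ of its mean.
Adding the two errors proves the lemma.
\end{proof}

\section{Estimation under Arbitrary Censoring with Covariates}\label{SEC:est}

\subsection{General Models and Optimal Estimating Functions}

We begin with a fixed censoring law and no covariates. The decomposition
(\ref{EQ:split}) below is the usual separation of a function of censored data
into life-time and censoring components (Efron and Johnstone, 1990; Robins and
Rotnitzky, 1992). The new point is the bound (\ref{EQ:harmonic}) on the first
component. Its proof uses an auxiliary function, in the spirit of Burkholder
(1984).

\begin{lemma}\label{LEM:fixed}
Let $F,F'$ be two life-time laws and let $0<a<1$. Let $G_C$ be a finitely
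supported censoring law satisfying (B2). Then there is a function $w(t)$ such that
\begin{itemize}
\item[(i)] $|w|\le1$, and $w(t)=0$ whenever $S(t)<a$;
\item[(ii)] $|\int_0^tw\,d\Lambda|\le B(a,c)+1$ for all $t$;
\item[(iii)] $P_{F'}\psi_w\ge D(F,F')-a$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\Gamma(t)=-\log P(C>t)$, and let $t_0$ be the smallest $t$ with
$P_F(Z>t)\le a$. Then $t_0$ is finite, $t_0\le\tau$, and
\begin{equation}\label{EQ:budget}
\Lambda(t)+\Gamma(t)\le\log(1/a),\qquad \Gamma(t)\le\log(1/c)\qquad (t<t_0).
\end{equation}
Choose $A_0$ with $P_{F'}(A_0)-P_F(A_0)=D(F,F')$, and let $A=A_0\cup\{Z>t_0\}$.
Then $P_{F'}(A)-P_F(A)\ge D(F,F')-a$. Write $\phi_d(t)=I\{(t,d)\in A\}$ for
$d=0,1$. For $t<t_0$ define
$$
M(t)=P_F(A\mid Z>t),\qquad w(t)=\phi_1(t)-M(t),
$$
and for $t\ge t_0$ put $M(t)=1$ and $w(t)=0$. Property (i) is clear.

At a finite atom $s$ of $G_C$ let $\pi_s=P(C=s\mid C\ge s)$. The definition of
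$M$ gives
\begin{equation}\label{EQ:dyn}
dM=-w\,d\Lambda\ \mbox{ between atoms},\qquad
M(s-)=\pi_s\phi_0(s)+(1-\pi_s)M(s).
\end{equation}
Summing the increments of $M$ up to time $Z$ we obtain, almost surely under
$P_{F'}$,
\begin{equation}\label{EQ:split}
I_A-P_F(A)=\psi_w+\sum_s\{\phi_0(s)-M(s)\}
\{I(Z=s,\delta=0)-\pi_sI(Z\ge s)\}.
\end{equation}
Each term of the sum has mean zero under $P_{F'}$, because $F'$ is continuous and
the censoring law is unchanged. Hence $P_{F'}\psi_w=P_{F'}(A)-P_F(A)$, which
proves (iii).

For (ii), fix $0<\omega<1$. For $0\le m\le1$ let
$$
g(m)=\min\Big\{1,\frac{\omega^2}{1-m}\Big\},\qquad
\Phi(m)=\int_0^m\{1-g(u)\}\,du\in[0,1],
$$
with $g(1)=1$. The Cauchy--Schwarz inequality gives
$\omega^2/(1-m)+(1-\omega)^2/m\ge1$. Therefore
\begin{equation}\label{EQ:g}
g(m)(1-m)\le\omega^2,\qquad \{1-g(m)\}\,m\le(1-\omega)^2 .
\end{equation}
Consider $W(t)=\int_0^tw\,d\Lambda+\Phi(M(t))$ for $t<t_0$. Between atoms, since
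$w\le1-M$, relations (\ref{EQ:dyn}) and (\ref{EQ:g}) give
$$
dW=g(M)\,w\,d\Lambda\le\omega^2\,d\Lambda .
$$
At an atom $s$ the function $\Gamma$ jumps by $\ell=-\log(1-\pi_s)$. By
(\ref{EQ:dyn}), the path
$$
m(u)=\phi_0(s)+\{M(s-)-\phi_0(s)\}e^u,\qquad 0\le u\le\ell,
$$
runs monotonically from $M(s-)$ to $M(s)$, and $dm/du=m-\phi_0(s)\le m$. So the
jump of $W$ is at most $\int_0^\ell\{1-g(m)\}m\,du\le(1-\omega)^2\ell$. Adding up,
$$
\int_0^tw\,d\Lambda\le\omega^2\Lambda(t)+(1-\omega)^2\Gamma(t)+1 .
$$
The same argument applies to $(1-\phi_0,1-\phi_1,1-M,-w)$. Taking the infimum
over $\omega$ yields, with $0/0=0$,
\begin{equation}\label{EQ:harmonic}
\Big|\int_0^tw\,d\Lambda\Big|\le
\frac{\Lambda(t)\Gamma(t)}{\Lambda(t)+\Gamma(t)}+1\qquad(t<t_0).
\end{equation}
The left side is continuous in $t$ and constant after $t_0$. So (ii) follows from
(\ref{EQ:budget}).
\end{proof}

The function just built depends on the censoring law. Requirements (i) and (ii) do
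not, and (iii) is linear in that law. We can therefore use convexity, as in
Le Cam's (1973) construction of tests between composite hypotheses.

\begin{theorem}\label{THM:test}
Let $F,F'$ be conditional life-time laws and let $0<a<1$. There is a measurable
function $\psi$ of $O$, depending only on $(F,F',a,c,\tau)$, such that for all
$(G_X,G_C)$ satisfying (B1) and (B2),
$$
|\psi|\le B(a,c)+2,\qquad P_F\psi=0,\qquad P_F\psi^2\le1,\qquad
P_{F'}\psi\ge D(F,F')-a .
$$
\end{theorem}
\begin{proof}
Fix $x$. The set $\mathcal W$ of functions satisfying (i) and (ii) of
Lemma \ref{LEM:fixed} is a convex, weak$^*$ compact subset of
$L_\infty(0,\infty)$. For $s\in(0,\tau]$ put
$$
k_s(w)=\int_0^sw\,(f'-S'\lambda)\,dt-v_s+a,\qquad
\tilde k_s=(1-c)k_s+c\,k_\tau .
$$
These functions are affine and weak$^*$ continuous on $\mathcal W$, because
$\lambda\le f/a$ wherever $w\ne0$. A finite convex combination of the
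$\tilde k_s$ corresponds to a finitely supported censoring law satisfying (B2).
By (\ref{EQ:D}), (\ref{EQ:mart}) and Lemma \ref{LEM:fixed}, it is non-negative at
some point of $\mathcal W$. The minimax theorem (Fan, 1953) then gives a single
$w_x\in\mathcal W$ with $\tilde k_s(w_x)\ge0$ for every $s$.

By continuity in $s$ and $t$, countably many linear constraints express all these
requirements. Each is measurable in $x$ and continuous on the unit ball of
$L_\infty$, which is compact and metrizable in the weak$^*$ topology. So $w_x$ can
be selected measurably in $x$ (Aliprantis and Border, 2006, Theorem 18.19), and
$w(x,t)=\limsup_k k\int_t^{t+1/k}w_x$ is a jointly measurable version.

Take $\psi=\psi_w$. The first three claims follow from (i), (ii) and
(\ref{EQ:mart}). Under (B2), each $G_C(\cdot|x)$ is a mixture of laws that put
mass $1-c$ at some $s$ and mass $c$ at $\tau$. Integrating $\tilde k_s(w_x)\ge0$
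over $s$ and then over $x$ gives the last claim.
\end{proof}

\begin{definition}\label{DEF:main}
Let $\cF$ be a finite set of conditional life-time laws. For
$1\le j\le J=1+\lfloor\frac12\log n\rfloor$ put $a_j=e^{-j}$ and
$b_j=B(a_j,c)+2$. Let $\psi^j_{F,F'}$ be the function of Theorem \ref{THM:test}
with $a=a_j$. The estimator $\widehat F$ is a minimizer over $\cF$ of
$$
H_n(F)=\max_{F'\in\cF}\ \max_{1\le j\le J}\
\frac{P_n\psi^j_{F,F'}-a_j}{b_j}.
$$
\end{definition}

\subsection{An Explicit Version with Power Weights}

Now let $\{F_\theta:\theta\in\Theta\}$ be a parametric model with positive
densities. Let $\chi_{\theta\theta'}(x,t)$ equal $1$ if
$\lambda_{\theta'}(t|x)>\lambda_\theta(t|x)$, and $-1$ otherwise. For
$0<\alpha\le1$ let $\psi_{\theta\theta'}$ be the function (\ref{EQ:psi}) with
$$
\Lambda=\Lambda_\theta,\qquad w=\alpha\,\chi_{\theta\theta'}\,S_\theta^\alpha .
$$
Powers of the survival function were used as weights by Harrington and Fleming
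(1982), and the sign is the hazard analogue of the sets of Yatracos (1985). We
have
$|\psi_{\theta\theta'}|\le\alpha S_\theta^\alpha(Z)+1-S_\theta^\alpha(Z)\le1$.

\begin{definition}\label{DEF:power}
Fix $\xi\ge1$ and put $H_{n,\alpha}(\theta)=\sup_{\theta'}P_n\psi_{\theta\theta'}$.
Call $\theta$ acceptable if
$H_{n,\alpha}(\theta)\le\inf H_{n,\alpha}+\sqrt{\xi/n}$. The estimator
$\widehat\theta_\alpha$ is the maximum likelihood estimator (MLE) if that exists
and is acceptable, and is any acceptable value otherwise.
\end{definition}

Here the MLE maximizes
$\prod_if_\theta(Z_i|X_i)^{\delta_i}S_\theta(Z_i|X_i)^{1-\delta_i}$. Neither
definition involves $\eps$, $G_X$ or $G_C$.

\section{Finite Sample Properties}\label{SEC:prop}

\subsection{The Sharp Bound for General Models}

\begin{theorem}\label{THM:upper}
Assume (B1) and (B2). Let $F^*$ be any conditional life-time law, let
$0<\eps\le1/2$ and $\xi\ge1$, and put
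$$
\zeta=\min_{F\in\cF}h(F^*,F)+\sqrt{\frac{\log|\cF|+\xi}{n}} .
$$
With probability at least $1-8e^{-\xi}$, the estimator of
Definition \ref{DEF:main} satisfies
$$
D(\widehat F,F^*)\le
\begin{cases}
\rho(\eps,c)+K(\eps+\zeta)&\mbox{under (R)},\\
\frac12\rho(\eps,c)+K(\eps+\zeta)&\mbox{under (H) or (L)}.
\end{cases}
$$
\end{theorem}
\begin{proof}
Let $F_0\in\cF$ attain the minimum $h_0$ of $h(F^*,F)$. Under (R) put $\mu=1$ and
$\bar\eps=2\eps$. Under (H) put $\mu=1-\eps$, and let $\bar\eps$ be the fraction
of records drawn from $Q$. Apply Lemma \ref{LEM:dev} with
$z_j=\log|\cF|+\xi+J-j$ to all the functions $\psi^j_{F_0,F}$ and
$\psi^j_{F,F_0}$. With probability at least $1-7e^{-\xi}$, each of them satisfies
\begin{equation}\label{EQ:event}
|P_n\psi-\mu P_{F_0}\psi|\le\bar\eps b_j+2y_j(P_{F_0}\psi^2)^{1/2}+b_jy_j^2,
\qquad y_j=h_0+\sqrt{z_j/n}.
\end{equation}
Since $a_j\ge e^{J-j-1}/\sqrt n$, we have $y_j\le a_j/16+K_1\zeta$ for some
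$K_1\ge1$. Also $b_j\le2+j/4$, so that $a_jb_j\le1$ and $a_jb_j^3\le8$.

Let $k$ be the largest integer $j\ge1$ with $e^{-j}\ge\max(\eps,16K_1\zeta)$. If
there is none, the theorem is trivial because $D\le1$. Otherwise $k<J$. Write
$a=a_k$ and $b=b_k$. Then $\eps\le a\le K(\eps+\zeta)$ and
$2\le b\le B(\eps,c)+2$.

We first bound $H_n(F_0)$. Under $P_{F_0}$ each $\psi^j_{F_0,F}$ has mean zero and
second moment at most one. If $j\le k$, then $y_j\le a_j/8$, so
$2y_j+b_jy_j^2\le a_j$ and the corresponding term of $H_n(F_0)$ is at most
$\bar\eps$. If $j>k$, then $y_j\le a/8$ and $b_j\ge b$, so the term is at most
$\bar\eps+a/(4b)+a^2/64\le\bar\eps+a/b$. Thus
$H_n(\widehat F)\le H_n(F_0)\le\bar\eps+a/b$. For $\psi=\psi^k_{\widehat F,F_0}$
this gives
$$
P_n\psi\le\bar\eps b+2a .
$$

Next write $D=D(\widehat F,F_0)$. By Theorem \ref{THM:test},
$\mu P_{F_0}\psi\ge D-\eps-a$ and $P_{F_0}\psi^2\le1+b^2D$. Using
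(\ref{EQ:event}) once more,
$$
D\le2\bar\eps b+\eps+4a+\frac{ab}{4}\sqrt D
\le2\bar\eps b+5a+\frac{D}{2b}+\frac{a^2b^3}{32}
\le2\bar\eps b+6a+\frac{D}{2b}.
$$
Therefore
$$
D\le(1+1/b)(2\bar\eps b+6a)\le2\bar\eps(b+1)+9a .
$$
Under (R) the right side is at most $\rho(\eps,c)+12\eps+9a$. Under (H),
Bernstein's inequality gives
$\bar\eps\le\eps+\sqrt{2\eps\xi/n}+\xi/n\le\eps+3a^{3/2}$ with probability at
least $1-e^{-\xi}$. Since $(b+1)\sqrt a\le K$, the right side is then at most
$\frac12\rho(\eps,c)+Ka$. Adding $D(F_0,F^*)\le h_0$ completes the proof.
\end{proof}

For an infinite model one takes $\cF$ to be a net. Censoring cannot increase
Hellinger distances, so a net for the complete data serves for every censoring
law. If the model has nets of radius $r$ and cardinality $N(r)$, the term $\zeta$
becomes the familiar rate $\inf_r\{r+\sqrt{(\log N(r)+\xi)/n}\}$. In particular,
the logarithm in $\rho$ multiplies neither the stochastic error nor the
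approximation error.

\subsection{Properties of the Power Weighted Estimator}

We impose the customary measurability conditions on suprema and consider the
following assumptions on the model.
\begin{itemize}
\item[(D1)] Each of the three classes of sets
$\{(x,t):\chi_{\theta\theta'}(x,t)=1\}$,
$\{(x,u):\chi_{\theta\theta'}(x,F_\theta^{-1}(u|x))=1\}$ and
$\{(x,t,u):u\le F_\theta(t|x)\}$, indexed by $\theta,\theta'$, has
Vapnik--Chervonenkis (VC) dimension at most $V$, where $V\ge1$.
\item[(D2)] There is a $\kappa\ge1$ such that, for all $\theta,\theta'$ and $x$,
the pair $(F_\theta,F_{\theta'})$ satisfies $v_\infty(x)\le\kappa\,v_m(x)$, where
$m$ is the smaller of the two conditional medians.
\end{itemize}
Assumption (D2) says that a fixed share of the difference between two members of
the model is visible early in life.

\begin{theorem}\label{THM:power}
Assume (B1), (D1) and (R), with true law $F_{\theta_0}$. Put
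$r=4\eps+K\sqrt{(V+\xi)/n}$ and
$\widehat D_\alpha=D(F_{\widehat\theta_\alpha},F_{\theta_0})$.
\begin{itemize}
\item[(i)] With probability at least $1-e^{-\xi}$, we have
$\widehat D_\alpha\le er/\alpha+e^{-1/\alpha}$.
\item[(ii)] If (D2) holds, then $\widehat D_1\le2\kappa r$ with probability at
least $1-e^{-\xi}$.
\item[(iii)] Suppose that the data are pure, the model is fixed, and the MLE
$\widetilde\theta$ satisfies
$D(F_{\widetilde\theta},F_{\theta_0})=O_P(n^{-1/2})$. If $\xi=\xi_n\to\infty$,
however slowly, then $\widehat\theta_\alpha=\widetilde\theta$ with probability
tending to one.
\end{itemize}
\end{theorem}
\begin{proof}
Write $P=P_{F_{\theta_0}}$. Let $E_n$ be the supremum over $\theta,\theta'$ of the
absolute difference between $P\psi_{\theta\theta'}$ and the average of
$\psi_{\theta\theta'}$ over the clean sample. Let $U$ be independent of $O$, with
$P(U>u)=(1-u)^\alpha$. Then $\psi_{\theta\theta'}$ is the conditional expectation,
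given $O$, of
$$
\alpha\delta\chi_{\theta\theta'}(X,Z)I\{U>F_\theta(Z|X)\}
-\chi_{\theta\theta'}(X,F_\theta^{-1}(U|X))I\{U\le F_\theta(Z|X)\}.
$$
This function takes at most five values, and by (D1) its level sets form classes
of VC dimension at most $KV$. Jensen's inequality and the maximal inequality for
VC classes (Devroye and Lugosi, 2001, Chapters 3 and 4) give
$E(E_n)\le K\sqrt{V/n}$. By the bounded differences inequality,
$E_n\le K\sqrt{(V+\xi)/n}$ with probability at least $1-e^{-\xi}$. Now
$H_{n,\alpha}(\theta_0)\le2\eps+E_n$ by (\ref{EQ:mart}). So, on this event, every
acceptable $\theta$ satisfies
\begin{equation}\label{EQ:gain}
\alpha\,E\int_0^C|\lambda_{\theta_0}-\lambda_\theta|\,S_{\theta_0}S_\theta^\alpha\,dt
=P\psi_{\theta\theta_0}\le4\eps+2E_n+\sqrt{\xi/n}\le r .
\end{equation}

Apply Lemma \ref{LEM:fixed} to the pair $(F_\theta,F_{\theta_0})$ at a fixed $x$,
with $c=0$ and $C\equiv s$. Together with (\ref{EQ:mart}) it gives
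\begin{equation}\label{EQ:vs}
v_s\le a+\int_0^s|\lambda_{\theta_0}-\lambda_\theta|\,S_{\theta_0}\,
I(S_\theta\ge a)\,dt .
\end{equation}
For $a=e^{-1/\alpha}$ we have $I(S_\theta\ge a)\le eS_\theta^\alpha$. Hence (i)
follows from (\ref{EQ:D}) and (\ref{EQ:gain}).

For (ii), use (\ref{EQ:vs}) at $\min(s,m)$ and let $a\downarrow0$. Since
$S_\theta\ge1/2$ up to time $m$, Assumption (D2) yields
$$
v_s\le\kappa\,v_{\min(s,m)}\le
2\kappa\int_0^s|\lambda_{\theta_0}-\lambda_\theta|\,S_{\theta_0}S_\theta\,dt ,
$$
and we conclude in the same way.

For (iii), every $\theta$ satisfies
$H_{n,\alpha}(\theta)\ge P\psi_{\theta\theta_0}-E_n\ge-E_n$. Also
$H_{n,\alpha}(\theta)\le E_n+2D(F_\theta,F_{\theta_0})$, because
$P_{F_\theta}\psi_{\theta\theta'}=0$ and $|\psi_{\theta\theta'}|\le1$. Thus
$H_{n,\alpha}(\widetilde\theta)-\inf H_{n,\alpha}=O_P(n^{-1/2})$, and the MLE is
acceptable with probability tending to one.
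\end{proof}

The condition in (iii) holds whenever the model is differentiable in quadratic
mean and the MLE is $\sqrt n$-consistent. The estimator then inherits the
asymptotic efficiency of the MLE.

\subsection{Application: Exponential, Weibull and Accelerated Failure Time Models}

Consider the model $\log Y=X^T\beta+\sigma\varepsilon$ with $X\in\mathbb R^p$ and
unrestricted $\theta=(\beta,\sigma)$, $\sigma>0$. The error $\varepsilon$ is
independent of $X$ and has distribution function $F_e$ and density $f_e$.

\begin{proposition}\label{PROP:AFT}
Suppose that $f_e$ is positive and has a continuous derivative $\dot f_e$ with
$\int(1+|u|)|\dot f_e(u)|\,du<\infty$. Then (D2) holds with $\kappa$ depending
only on $f_e$.
\end{proposition}
\begin{proof}
The distances $v_s$ are symmetric in the pair and invariant under increasing
changes of time. We may therefore take the two laws to be $F_e(u)$ and
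$F_e(\gamma_1u+\gamma_0)$, the first having the smaller median. Let $q_1$ and
$q_2=m$ be the lower quartile and the median of $F_e$. Then
$$
|F_e(\gamma_1q_i+\gamma_0)-F_e(q_i)|\le v_m,\qquad i=1,2 .
$$
As $F_e^{-1}$ is Lipschitz on $[1/8,5/8]$, the quantity $|\gamma_1-1|+|\gamma_0|$
is at most a constant times $v_m$ whenever $v_m\le1/8$. The integrability
condition makes $(\gamma_0,\gamma_1)\mapsto\gamma_1f_e(\gamma_1\cdot+\gamma_0)$
Lipschitz into $L_1$ near $(0,1)$. So $v_\infty$ is at most a constant times $v_m$
when $v_m$ is below some threshold $\bar v>0$. Above that threshold,
$v_\infty\le1\le v_m/\bar v$.
\end{proof}

For Weibull and exponential regression, all the sets in (D1) are half-spaces in
the variables $x$, $\log t$ and $\log\{-\log(1-u)\}$, so $V\le p+3$.
Theorem \ref{THM:power}(ii) then gives
$$
\widehat D_1\le K\Big(\eps+\sqrt{\frac{p+\xi}{n}}\Big)
$$
with an absolute constant. No moment condition on $X$, no bound on the parameter
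and no restriction on the censoring law is needed, and the outliers may be
leverage points. For log-normal and log-logistic regression, the sets in (D1) are
definable in an o-minimal structure (Wilkie, 1999). So $V$ is finite and depends
only on $p$ (van den Dries, 1998, Chapter 5), and the same bound holds with $V$ in
place of $p$. Even when $G_X$ and $G_C$ are known, two parameters with $D\le\eps$
cannot be told apart under (H) (Chen et al., 2016). In these models, therefore,
knowing the censoring law can improve the contamination term by a constant factor
at most.

\section{Robustness: The Lower Bound}\label{SEC:lower}

\subsection{The Gompertz--Makeham Family}

The Gompertz--Makeham laws have hazards $\theta_1+\theta_2e^{\theta_3t}$. A small
value of $\theta_2$ shows only late in life, so (D2) fails. We prove that this
family is least favorable.

\begin{theorem}\label{THM:lower}
Let $\tau=\infty$, $c\in[0,1]$ and $0<\eps<1/4$. For each of the following two
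statements there is a model $\cF$, consisting of two conditional
Gompertz--Makeham laws, for which it holds.
\begin{itemize}
\item[(i)] Let $\eps n$ be an integer. For every estimator $\widetilde F$ with
values in $\cF$ there are $F^*\in\cF$, laws $(G_X,G_C)$ satisfying (B1) and (B2),
and a contamination of type (R), such that
$D(\widetilde F,F^*)\ge\rho(\eps,c)-8\eps$ with probability at least $1/4$.
\item[(ii)] For every $n$ the same holds under (L), with the bound
$\frac12\rho(\eps,c)-4\eps$.
\end{itemize}
For estimators with arbitrary values, both statements hold with the bounds halved.
\end{theorem}
\begin{proof}
Take $\eta=4\eps$ for (i) and $\eta=2\eps$ for (ii). In both cases the claimed
bound is $\eta\{B(\eps,c)-2\}$, and we may assume that it is positive. Put
$$
T=\log(1/\eta),\qquad q=\min\Big\{\frac12,\frac{\log(1/c)}{T+1}\Big\}.
$$
For $\gamma\in\{0,\eta\}$, let the life-time law $F_\gamma$ and the censoring law
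$G_\gamma$ have the hazards
$$
(1-q)(1+\gamma e^t)\qquad\mbox{and}\qquad q(1+\gamma e^t)I(t\le T).
$$
Each $G_\gamma$ gives mass at least $e^{-q(T+1)}\ge c$ to $\infty$. Let $R_\gamma$
be the law of $(Z,\delta)$ under $(F_\gamma,G_\gamma)$.

\emph{The observed laws are close.} Under both laws,
$P(\delta=0\mid Z)=qI(Z\le T)$. With $y=\eta e^Z$,
$$
e^{-\eta}\,\frac{dR_\eta}{dR_0}=
\begin{cases}
(1+y)e^{-y},&y\le1,\\
(1+y)e^{-1-(1-q)(y-1)},&y>1 .
\end{cases}
$$
The first expression is at most one. The second is decreasing in $y$, because
$1-q\ge1/2$, and so it is also at most one. Hence, for some probability law $Q$,
\begin{equation}\label{EQ:mix}
R_0=e^{-\eta}R_\eta+(1-e^{-\eta})Q .
\end{equation}

\emph{The life-time laws are far apart.} Let $D_\eta$ be the loss without
covariates under the censoring law $G_\eta$. Compare the probabilities of
$\{\delta=0\}$. We have $S_0(t)/S_\eta(t)-1\ge(1-q)\eta(e^t-1)$, and under
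$R_\eta$ the density of $Z$ on $[0,T]$ is at least $e^{-t}(1-\eta e^t)$. Thus
\begin{align*}
D_\eta(F_0,F_\eta)&\ge\int(S_0-S_\eta)\,dG_\eta
=\int(1-\delta)\Big\{\frac{S_0(Z)}{S_\eta(Z)}-1\Big\}\,dR_\eta\\
&\ge q(1-q)\eta\int_0^T(1-e^{-t})(1-\eta e^t)\,dt\ \ge\ q(1-q)\eta\,(T-2).
\end{align*}
Now $q(1-q)(T+1)=B(\eta/e,c)\ge B(\eps,c)-1/4$, by the Lipschitz property of $B$.
It follows that $D_\eta(F_0,F_\eta)\ge\eta\{B(\eps,c)-1\}$.

\emph{The two hypotheses.} Let $X=(X_1,X_2)$, where $X_1$ is binary and $X_2$ is
uniform on $[0,1]$ and independent of everything else. Hypothesis $i\in\{0,1\}$ is
as follows. With probability $e^\eta/(1+e^\eta)$ we have $X_1=i$ and the laws
$(F_0,G_0)$. Otherwise we have $X_1=1-i$ and the laws $(F_\eta,G_\eta)$. Let
$F^{(i)}$ be the resulting conditional life-time law, and let
$\cF=\{F^{(0)},F^{(1)}\}$. By (\ref{EQ:mix}), the law of $O$ under hypothesis $i$
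is
\begin{equation}\label{EQ:two}
P^{(i)}=(1-\Delta)\overline P+\Delta Q_i,\qquad \Delta=\tanh(\eta/2)\le\eta/2 .
\end{equation}
Here $\overline P$ makes $X_1$ a fair coin and $(Z,\delta)\sim R_\eta$, while
$Q_i$ has $X_1=i$ and $(Z,\delta)\sim Q$.

Define the pseudo-metric
$$
d(F,F')=\frac1{1+e^\eta}\sum_{x_1=0}^1\int_0^1
D_\eta\big(F(\cdot|x),F'(\cdot|x)\big)\,dx_2 .
$$
The law $G_0$ is stochastically larger than $G_\eta$. By (\ref{EQ:D}), $d$ is
therefore at most the loss under either hypothesis. Moreover, since
$\eta B(\eps,c)\le1$,
$$
d(F^{(0)},F^{(1)})\ge(1-\Delta)\,\eta\{B(\eps,c)-1\}\ge\eta\{B(\eps,c)-2\}.
$$
An estimator with values in $\cF$ that picks the wrong law incurs at least this
loss. An arbitrary estimator incurs at least half of it whenever the wrong law is
$d$-nearest to it. So it remains to show that every test between the hypotheses
errs with probability at least $1/4$ under some admissible contamination.

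\emph{Proof of (i).} Mark the records that come from $Q_i$ in (\ref{EQ:two}). The
adversary can draw these marks from their conditional law given the clean sample.
Their number $N$ is binomial$(n,\Delta)$ with $\Delta\le2\eps$. Since $2\eps n$ is
an integer, it is the median of a binomial$(n,2\eps)$ variable, and so
$P(N\le2\eps n)\ge1/2$. On this event the adversary sets $X_1=0$ in a uniformly
chosen set of $\lfloor N/2\rfloor$ marked records, and $X_1=1$ in the other marked
records. This changes at most $\lceil N/2\rceil\le\eps n$ records. On the same
event the resulting data have the same law under both hypotheses. Hence the two
error probabilities add up to at least $1/2$.

\emph{Proof of (ii).} Put $\eps'=\Delta/(1+\Delta)\le\eps$. By (\ref{EQ:two}), the
law $P=(1-\eps')P^{(i)}+\eps'Q_{1-i}$ does not depend on $i$. We now produce it,
up to an arbitrarily small error, by contamination before censoring. The device
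of an irregular censoring mechanism goes back to Robins and Ritov (1997).

Under $Q$ we again have $P(\delta=0\mid Z)=qI(Z\le T)$. Let $\lambda_Q$ be the
hazard of $Z$ under $Q$. Then $Q$ arises from independent life and censoring times
with hazards $\{1-qI(t\le T)\}\lambda_Q$ and $qI(t\le T)\lambda_Q$. Call their
laws $F_Q$ and $G_Q$. By (\ref{EQ:mix}),
$$
Q(Z>T)=\frac{\eta(1-e^{-1})}{1-e^{-\eta}}\ge1-e^{-1}\ge e^{-(T+1)} .
$$
Therefore $G_Q(\{\infty\})=Q(Z>T)^q\ge c$.

Fix $u_1,\dots,u_m\in[0,1]$. Redefine the censoring law to be $G_Q$ whenever $x_2$
is one of these points. This keeps (B2), and changes neither the clean law nor the
loss. Under hypothesis $i$, let an outlier occur with probability $\eps'$. It has
$X_1=1-i$, $X_2=u_k$ for a uniformly chosen index $k$, and $Y\sim F_Q$. This is a
contamination of type (L). Now draw the $u_k$ independently and uniformly. The
sample can be coupled to agree with an i.i.d.\ sample from $P$ unless two outliers
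share an index, an event of probability at most $n^2/m$. For $m=4n^2$ the error
probability, averaged over $i$ and the $u_k$, is thus at least $1/4$. So it is at
least $1/4$ for some fixed $i$ and $u_1,\dots,u_m$.
\end{proof}

A change of time carries the theorem over to finite $\tau$. The term
$\sqrt{\log|\cF|/n}$ in Theorem \ref{THM:upper} is needed already for clean,
complete data. Note also that (\ref{EQ:mix}) exhibits $R_0$ as a gross-error
contamination of $R_\eta$. Under (H), a bias of order $\eps\log(1/\eps)$ is
therefore unavoidable for $c=0$ even without covariates.

\subsection{Situations without the Logarithm}

The extra factor comes from ignorance of the censoring law. The following
variants of the method of Yatracos (1985) make this precise.

\begin{proposition}\label{PROP:nolog}
Let $\cF$ be finite, $F^*\in\cF$ and $\eps\le1/2$, and assume (B1). In each of the
following cases there is an estimator $\widetilde F$ with values in $\cF$ such
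that $D(\widetilde F,F^*)\le K\eps+O_P(n^{-1/2}\log n)$.
\begin{itemize}
\item[(i)] $G_C$ is known, and the contamination is of type (R) or (H).
\item[(ii)] $C$ is recorded for every subject, and the contamination is of type
(R) or (H).
\item[(iii)] $G_C$ does not depend on $x$, the contamination is of type (L), and
$G_C$ shares no atom with the contaminated law of $Y$.
\end{itemize}
\end{proposition}
\begin{proof}
For (i), let $A$ be the set on which $dP_{F'}>dP_F$, and put
$\psi_{F,F'}=I_A-P_F(A|X)$. This function does not involve $G_X$ and is bounded by
one. It has mean zero under $P_F$ and mean $D(F,F')$ under $P_{F'}$. Minimizing
$\max_{F'}P_n\psi_{F,F'}$ over $\cF$ gives the result, as in (\ref{EQ:gain}). For
(ii), treat $C$ as a covariate. The censoring law is then known, and by
(\ref{EQ:D}) the loss is unchanged.

For (iii), let $\widehat G$ be the product-limit estimate of $G_C$ from half of
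the sample, with any remaining mass placed at $\tau$. Let $S_Y$ be the marginal
survival function of the clean life-time; the contaminated one is at least
$S_Y/2$. Bitouz\'e et al.~(1999) showed that the uniform error of the
product-limit estimator, weighted by the survival function of the competing
variable, is $O_P(n^{-1/2})$. Hence
$z=\sup_tS_Y(t)|\widehat G(t)-G_C(t)|=O_P(n^{-1/2})$. For every atomless measure
$\nu$ with $\nu(t,\infty)\le S_Y(t)$ for all $t$,
\begin{equation}\label{EQ:nu}
\int|\widehat G-G_C|\,d\nu\le\int_0^1\min(1,z/u)\,du=z\log(e/z).
\end{equation}
On the other half of the sample, minimize as in (i) with
$$
\psi_{F,F'}=\delta\,\mathrm{sgn}(f'-f)(Z|X)
-\int\mathrm{sgn}(f'-f)\,f\,(1-\widehat G)\,dt .
$$
Let $\widehat D$ be the loss computed with $\widehat G$ in place of $G_C$. Apply
(\ref{EQ:nu}) with $\nu$ equal to the clean law of $Y$. Up to an error
$z\log(e/z)$, the clean mean of $\psi_{F^*,F}$ is zero and that of $\psi_{F,F^*}$
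is at least $\widehat D(F,F^*)$. This proves the bound for $\widehat D$. Finally
take $\nu(0,s]=E\,v_s(X)$ for the pair $(F,F^*)$. This choice is allowed because
$v_\infty(x)-v_s(x)\le S^*(s|x)$. By (\ref{EQ:D}) and (\ref{EQ:nu}), it gives
$|D-\widehat D|\le z\log(e/z)$.
\end{proof}

Part (ii) has a practical meaning. Recording the potential censoring times of the
subjects who fail leaves the likelihood for $F$ unchanged, yet it improves the
attainable order of robustness.

\section{On the Choice of the Tuning Parameter $\alpha$}\label{SEC:alpha}

The estimator of Definition \ref{DEF:main} needs no tuning and adapts to $\eps$.
For the power weighted estimator the theory indicates the choice. Under (D2) one
takes $\alpha=1$ at every level of contamination, and Theorem \ref{THM:power}(iii)
shows that no asymptotic efficiency is lost. Without (D2), the choice
$\alpha=1/\log(1/r)$ for $r\le1/e$ gives an error of at most $Kr\log(1/r)$. As
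$n\to\infty$ this becomes a bias of order $\eps\log(1/\eps)$, which by
Theorem \ref{THM:lower} is the best possible order when $c=0$.

\section{Conclusion}\label{SEC:concl}

Robust parametric inference is possible under arbitrary covariate-dependent
censoring. In the worst case over models, its optimal bias is
$\rho(\eps,c)+O(\eps)$ under replacement and half of that under gross errors. In
the standard regression models it is $O(\eps)$. The leading constants are exact
for estimators that take values in the model; for unrestricted estimators our
upper and lower bounds differ by a factor of two. We have not addressed the cost
of computing the estimators in high dimension.

\end{document}
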